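# THE OPTIMAL SPEED OF MARGINAL MCMC WITH ORDER-PRESERVING WORKING PARAMETERS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Marginal Markov chain Monte Carlo methods accelerate a Gibbs sampler by letting an unidentified working parameter transform its components. Existing theory compares working priors and updating schemes for a given family of transformations. This article asks how fast the sampler can be made when the family is also free. We allow independent proper working priors and Haar priors, and we require the transformations to preserve order, as location and scale changes do. For two-step samplers with Gaussian targets we find the exact optimal rate of convergence, given a bound on the mutual information between the transformation applied and the current state. For multi-step samplers with smooth, strongly log-concave targets, and transformations that act coordinatewise through connected Lie groups, we find the optimal relaxation time when $k$ working parameters are drawn per sweep. This second result holds up to a logarithmic factor and a power of the ratio of the upper and lower Hessian bounds. In both cases explicit location parameters attain the bound. As an application, consider probit regression with $n$ observations, $2n$ standard normal covariates and a standard normal prior. With high probability, no connected $k$-dimensional group of coordinatewise transformations of the latent variables accelerates data augmentation by more than a factor of order $k\log n$. We also give a limit for hierarchical models that does not require log-concavity.

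*Key words and phrases:* Entropy, Gibbs sampler, marginal data augmentation, mutual information, parameter expansion, partial marginalization, probit regression, relaxation time, working parameters.

## 1. How Much Can a Working Parameter Help?

Suppose that a Gibbs sampler for a posterior density $\pi(\psi)$, with $\psi=(\psi_1,\ldots,\psi_P)\in\mathbb R^d$, converges slowly. Marginal methods try to repair it by introducing a working parameter $\alpha$, independent of $\psi$, and running the sampler on $\alpha$ and the transformed blocks

$$\tilde\psi_p=\mathcal D_{\alpha,p}(\psi_p),\qquad p=1,\ldots,P. \tag{1.1}$$

The idea is due to Meng and van Dyk (1999) and Liu and Wu (1999) for the two-step data augmentation (DA) sampler. Liu and Sabatti (2000) developed the corresponding group moves for general targets. Van Dyk (2010) showed that (1.1) can be used in any Gibbs sampler, with any part of $\alpha$ drawn in any step, and called the result a partially marginalized Gibbs (PMG) sampler.

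The theory of these methods takes the transformations as given. In a two-step sampler marginalization does no harm, and when the transformations form a group the Haar prior is best (Liu and Wu (1999); Hobert and Marchev (2008); Khare and Hobert (2011)). The choice of the transformations remains what van Dyk and Meng (2001) called an art. A particular choice can be shown to fail, as Kamatani (2014) did for cumulative link models with many categories. But such a result does not say whether some cleverer, perhaps highly nonlinear, choice would succeed.

We answer this question for transformations that preserve order. Suppose that the Hessian of $-\log\pi$ is everywhere within a constant factor of a matrix $Q$, and let $\gamma_1\le\cdots\le\gamma_d$ be the eigenvalues of $Q$ relative to its block diagonal. The standard Gibbs sampler then relaxes in about $1/\gamma_1$ sweeps. Suppose also that the working parameters act coordinatewise through connected Lie groups, and that $k$ of them are drawn per sweep. We show that the best possible relaxation time is, up to a logarithmic factor,

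$$\tau(k)=\max_{1\le r\le d}\ \frac{r}{k+\gamma_1+\cdots+\gamma_r}. \tag{1.2}$$

The lower bound holds even if the transformations are designed with complete knowledge of $\pi$. The upper bound is attained by location parameters with flat priors. For Gaussian two-step samplers we solve a version of the problem exactly.

The reason for the limit is that the average of a random vector and an order-preserving image of it has at least their average entropy. If both vectors follow a strongly log-concave target and are far apart, their average lies in a region of small volume, so this is impossible. A sampler escapes the contradiction only to the extent that it adapts the transformation to the current state, and $k$ working parameters permit little adaptation.

The entropy inequality for a fixed transformation is classical (Knothe (1957); McCann (1997)). It underlies the transport arguments of Talagrand (1996) and Rioul (2017). Russo and Zou (2016) used mutual information to bound the effect of an adaptive choice. The closest result in MCMC that we know of is due to Pozza and Zanella (2024), who bound the gain from using many Metropolis proposals per iteration. Our main technical task is to handle a continuum of transformations with no smoothness assumption, for which the mutual information can be arbitrarily large.

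Section 2 describes the samplers and our measures of speed. Section 3 gives two bounds on the distance that one step can move. In Section 4 we derive the optimal rates and treat probit regression and hierarchical models, and Section 5 discusses limitations. The appendix contains a counterexample and the proofs.

## 2. Background

### 2.1. Marginal steps

Call a homeomorphism $T$ of $\mathbb R^n$ *order-preserving* if its $i$th coordinate $T_i(x)$ depends only on $x_1,\ldots,x_i$ and is strictly increasing in $x_i$. Call it *coordinatewise* if, in addition, $T_i$ depends only on $x_i$. Each class is a group. Increasing bijections of an open interval are extended to the line by the identity.

Location, scale and power transformations are coordinatewise, and so are the transformations in all the samplers implemented by van Dyk (2010). For scalar blocks the restriction is usually automatic, since a continuous, connected family of homeomorphisms of the line that contains the identity consists of increasing maps.

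The state of a sampler is $(\psi,\alpha)$, where $\psi\sim\pi$ and $\alpha$ has an independent proper prior or is absent. All calculations are at stationarity, and a prime marks a quantity after a step. We write $\psi_{-p}$ for $\psi$ without block $p$, and set $\psi_{-0}=\psi$.

**Definition 1.** A *marginal step* for block $p\in\{0,\ldots,P\}$ replaces the state by a conditionally independent copy given a $\sigma$-field $\mathcal F\subset\sigma(\psi_{-p},\alpha)$, in such a way that

$$X'=T(X),\qquad X=\psi_{-p},\quad X'=\psi'_{-p},$$

for a random order-preserving map $T$. The map may depend on $X$ in any way.

There are three main examples.

1. A standard Gibbs step has $T$ equal to the identity.
2. A PMG step with order-preserving $\mathcal D_\alpha$ draws $\tilde\psi_p$ and a part $\alpha_{(p)}$ of $\alpha$. Here $\mathcal F$ is generated by $\tilde\psi_{-p}$ and the rest of $\alpha$, and $T=\mathcal D_{\alpha'}^{-1}\circ\mathcal D_\alpha$. The case $p=0$ gives the optional steps of van Dyk (2010).
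3. A step with a Haar prior on a group of order-preserving maps redraws $\psi$ given the orbit of $\psi_{-p}$. Here $T$ is the group element drawn, and the working parameter need not be stored.

### 2.2. Measuring speed

A *sampler* is a finite list of marginal steps, with $\sigma$-fields $\mathcal F_j$ and weights $w_j$. The weight $w_j$ is the average number of times that step $j$ is used per sweep. The weights for each block $p\ge1$ sum to one, and the weights of optional steps are arbitrary. For a function $f$ of $\psi$, let

$$\mathcal E(f)=\sum_jw_j\,\mathrm E\,\mathrm{Var}(f\mid\mathcal F_j),\qquad \mathcal R=\sup_f\frac{\mathrm{Var}(f)}{\mathcal E(f)}.$$

We call $\mathcal R$ the *relaxation time*. If $\alpha$ is absent and steps are chosen at random in proportion to their weights, $\mathcal R$ is the inverse spectral gap in units of sweeps. In general $\psi$ is not Markov, but a large $\mathcal R$ still forces slow mixing under every scan. The following is a form of the inequality of Gao (2015) for products of projections.

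**Lemma 1.** *Apply the steps in any order chosen independently of the chain, using step $j$ an expected $tw_j$ times. The correlation between the initial and final values of $f$ is at least $1-2t\,\mathcal E(f)/\mathrm{Var}(f)$.*

For a step for block $p$, put $g(X)=\mathrm E(f\mid\psi_{-p})$. Since $\mathcal F\subset\sigma(\psi_{-p},\alpha)$,

$$\mathrm E\,\mathrm{Var}(f\mid\mathcal F)=\mathrm E\,\mathrm{Var}(f\mid\psi_{-p})+\tfrac12\mathrm E\{g(X')-g(X)\}^2. \tag{2.1}$$

Thus marginalization never increases $\mathcal R$, and its whole benefit lies in the last term.

By a *two-step sampler* we mean one that alternates a draw of $(\psi_1,\alpha)$ given $\psi_2$ with a marginal step for block 2. This includes Scheme 1 of van Dyk (2010) and its Haar version. The chain of $\psi_2$ is then Markov and reversible. Its geometric rate of convergence (Liu, Wong, and Kong (1994)) is

$$\rho=\sup_f\frac{\mathrm{Var}[\mathrm E\{f(\psi_2)\mid\mathcal F\}]}{\mathrm{Var}\{f(\psi_2)\}}. \tag{2.2}$$

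**Gaussian Example.** Following van Dyk (2010), let $\psi$ be bivariate normal with unit variances and correlation $\varrho$. Take $\tilde\psi_1=\psi_1+\alpha$ with $\alpha\sim\mathrm N(0,\omega^2)$. Then $T$ is translation by $X'-X$, the correlation of $X$ and $X'$ is $c=1/(1+\omega^2)$, and $\rho=c\varrho^2$. The flat prior gives $c=0$.

## 3. How Far Can a Marginal Step Move?

Some measure of the size of a working parameter is needed, because a space-filling curve packs many parameters into one. We use two such measures. Below, $h$, $H$ and $I$ denote differential entropy, discrete entropy and mutual information, and $|x|_S^2=x^\top Sx$. For positive definite $S$, a density $e^{-U}$ is *$S$-log-concave* if $U(x)-|x|_S^2/2$ is convex. The value $U=+\infty$ is allowed.

### 3.1. The information of a step

The *information* of a marginal step is

$$\mathcal I=\tfrac12\{I(T;X)+I(T;X')\}.$$

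**Theorem 1.** *Let $X$ and $X'$ have the same density on $\mathbb R^n$, with finite variance and entropy. Suppose that $X'=T(X)$ for a random order-preserving $T$, and put $M=(X+X')/2$. Then*

$$h(M)\ge h(X)-\mathcal I. \tag{3.1}$$

*Consequently,*

**(i)** *if the density is Gaussian, then $\det\mathrm{Var}(M)\ge e^{-2\mathcal I}\det\mathrm{Var}(X)$;*

**(ii)** *if the density is $S$-log-concave, then $\mathrm E|X'-X|_S^2\le8\,\mathcal I$.*

The information can be bounded from the draw of the working parameter alone. For a PMG step with a proper prior, let $V=\mathrm E\,\mathrm{Var}(\alpha_{(p)}\mid\mathcal F)$. When the terms are finite,

$$\mathcal I\le\tfrac12\log\det(4\pi eV)-h(\alpha_{(p)}\mid\mathcal F). \tag{3.2}$$

In particular, if $k$ working parameters are normal given $\mathcal F$ with a fixed variance matrix, then $\mathcal I\le(k/2)\log2$. This holds however diffuse the prior and however complicated the transformations.

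**Gaussian Example.** Here $\mathcal I=I(X'-X;X)=\frac12\log\{2/(1+c)\}$ and $\mathrm{Var}(M)=(1+c)/2$. So (3.1) is an equality for every normal working prior and for the flat prior. Letting $c\to1$ shows that the constant 8 cannot be improved.

### 3.2. The dimension of a step

Rough transformations can have arbitrarily large information even when $\alpha$ is a scalar. Our second measure is insensitive to roughness. Given a list of triples $(i,s,t)$, with $i$ a coordinate and $s,t\in\mathbb R$, call coordinatewise maps $T$ and $\hat T$ *compatible* if

$$\{T_i(s)-t\}\{\hat T_i(s)-t\}\ge0\quad\text{for every triple in the list.}$$

**Definition 2.** Let $k\ge1$. A family of coordinatewise maps has *dimension at most $k$* if, for every list of $m$ triples, it has a subfamily of at most $(m+1)^k$ maps such that each member of the family is compatible with one of them. A step has dimension at most $k$ if $T$ takes values in such a family. The family may depend on components of $\alpha$ that the step holds fixed. A step in which $T$ is the identity has dimension zero.

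By the lemma of Sauer (1972), this holds whenever the sets $\{(i,s,t):T_i(s)\le t\}$ have Vapnik–Chervonenkis dimension at most $k$. For groups, it suffices to count parameters.

**Lemma 2.** *Let a connected Lie group of dimension $k$ act continuously on $\mathbb R^n$ by coordinatewise maps. These maps form a family of dimension at most $k$.*

**Theorem 2.** *Let $X$ and $X'$ have the same $S$-log-concave density on $\mathbb R^n$, whose correlation matrix has smallest eigenvalue at least $1/K$. Suppose that $X'=T(X)$, where $T$ is a random member of a coordinatewise family of dimension at most $k$. Then, for an absolute constant $C$,*

$$\mathrm E|X'-X|_S^2\le Ck\log(2nK).$$

Neither the working prior nor any derivative of the transformations enters this bound.

## 4. Optimal Working Parameters

### 4.1. The exact optimum for two-step samplers

Let $(\psi_1,\psi_2)$ be nonsingular Gaussian, with nonzero squared canonical correlations $\lambda_1\ge\lambda_2\ge\cdots$. These are the fractions of missing information, and the DA sampler has rate $\lambda_1$.

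**Theorem 3.** *For this target, the minimum rate among two-step samplers whose marginal step has information at most $\mathcal I$ is the smallest $\rho\ge0$ such that*

$$\frac12\sum_{i:\lambda_i>\rho}\log\frac{2\lambda_i}{\lambda_i+\rho}\le\mathcal I. \tag{4.1}$$

*It is attained by adding an independent $\mathrm N(0,\lambda_i/\rho-1)$ working parameter to the $i$th standardized canonical variate of $\psi_1$, for each $i$ with $\lambda_i>\rho$. When $\rho=0$ the priors are flat.*

Thus no nonlinear order-preserving transformation, and no non-Gaussian working prior, does better for the same information. For $k$ conditionally normal working parameters as in Section 3.1, the theorem gives $\rho\ge(2^{1-k/r}-1)\lambda_r$ for every $r$. For example, if a thousand fractions of missing information exceed $0.99$, no single such parameter brings the rate below $0.988$.

### 4.2. Multi-step samplers

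Let $\pi=e^{-U}$, where $U$ is smooth and

$$Q\preceq\nabla^2U\preceq\kappa Q \tag{4.2}$$

for a positive definite $Q$. The constant $\kappa$ measures departure from normality. It equals one for every Gaussian target, however strongly correlated. Let $Q_0$ be the block diagonal part of $Q$, and choose a $Q$-orthonormal basis $v_1,\ldots,v_d$ with $Qv_i=\gamma_iQ_0v_i$ and $\gamma_1\le\cdots\le\gamma_d$. Define $\tau$ by (1.2), and let $1/K$ be the smallest eigenvalue of the correlation matrix of $\pi$.

The *information per sweep* and *dimension per sweep* of a sampler are the sums of these quantities over its steps, with weights $w_j$.

**Theorem 4.** *Assume (4.2). There is an absolute constant $C$ such that the following hold.*

**(i)** *Every sampler with information per sweep at most $\mathcal I$ has $\mathcal R\ge\kappa^{-1}\tau(4\kappa\mathcal I)$.*

**(ii)** *Every sampler with dimension per sweep at most $k$ has $\mathcal R\ge\kappa^{-1}\tau\{C\kappa k\log(2dK)\}$.*

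**(iii)** *Let $\tilde\psi=\psi+\sum_i\alpha_iv_i$, with a flat working prior. Add to the standard Gibbs steps an optional step for each $\alpha_i$, with weight $\{1/\tau(k)-\gamma_i\}_+$. This sampler has dimension per sweep at most $k$, and $\mathcal R\le\kappa\tau(k)$.*

*In (i) and (ii), a linear function of $\psi$ already has $\mathrm{Var}(f)/\mathcal E(f)$ at least as large as the stated bound.*

Since $\tau(bk)\ge\tau(k)/b$ for $b\ge1$, the infimum $\mathcal R^*(k)$ over samplers with dimension per sweep at most $k$ satisfies

$$\frac{\tau(k)}{C\kappa^2\log(2dK)}\le\mathcal R^*(k)\le\kappa\,\tau(k).$$

For Gaussian targets, each optional step in (iii) has information $\frac12\log2$. By (i), that sampler is then within a factor $2\log2<1.39$ of the best sampler with the same information.

The formula has a simple reading. To relax in $t$ sweeps, a sampler must draw about $\sum_i(1/t-\gamma_i)_+$ working parameters per sweep. Each direction that is too slow has to be paid for separately. Van Dyk (2010) found that optional steps can be useless when only one block is transformed but can help otherwise. Part (iii) shows that, when all blocks are transformed, optional steps alone are nearly optimal.

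### 4.3. Probit regression

Probit regression is a standard illustration of marginal augmentation. Let $z\mid\beta\sim\mathrm N(W\beta,I_n)$ and $\beta\sim\mathrm N(0,\Sigma)$, and suppose that the signs of $z$ are observed. The DA sampler of Albert and Chib (1993) has $\psi_1=z$ and $\psi_2=\beta$. Condition (4.2) fails because $z$ is truncated, but Theorem 2 still applies.

**Corollary 1.** *Suppose that $aI\preceq W\Sigma W^\top\preceq caI$ with $a\ge1$. For any responses, the DA sampler has $1/(1-\rho)\le1+ca$. Every two-step sampler whose marginal step has dimension at most $k$ has*

$$\frac1{1-\rho}\ge c'\min\left\{a,\ \frac{n}{k\log(2n)}\right\},$$

*where $c'>0$ depends only on $c$.*

An upper bound of this order for the DA sampler is due to Ascolani and Zanella (2025). The new part is the lower bound.

Suppose that there are $2n$ independent standard normal covariates and $\Sigma=I$. The extreme eigenvalues of $WW^\top/n$ tend to $(\sqrt2\pm1)^2$, so with probability tending to one we may take $a=n/6$ and $c=36$. No connected $k$-dimensional Lie group acting coordinatewise on $z$ then improves the spectral gap by more than a factor of order $k\log n$. This is so even if each latent variable has its own data-dependent transformation.

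### 4.4. Hierarchical models

Conditional independence can take the place of log-concavity. Consider a sequence of posteriors indexed by $m$, with $\psi=(\theta,\xi_1,\ldots,\xi_m)$. Suppose that the $\xi_i\in\mathbb R^q$ are conditionally independent given $\theta$, and that the $P$ blocks divide every $\xi_i$ in the same fixed way.

**Theorem 5.** *Suppose that, for some density $\pi_0$ on $\mathbb R^q$,*

$$\delta_m=\frac1m\sum_{i=1}^m\mathrm E\,\|\pi(\xi_i\in\cdot\mid\theta)-\pi_0\|_{\rm TV}\to0.$$

*Let $\mathcal R_0$ be the relaxation time of the standard Gibbs sampler for $\pi_0$. Consider samplers with a fixed number of steps and fixed weights, in which each step has dimension $o(m/\log m)$. Then $\liminf_m\mathcal R\ge\mathcal R_0$.*

For an example, take the slice sampler for the logistic mixed model in van Dyk (2010). Suppose that $m$ groups share the same covariates and responses. Let $\xi_i$ hold the random effects and slice variables of the $i$th such group, and let $\theta$ hold everything else. If the posterior of the fixed effects and variances concentrates at a point with positive variances, then $\delta_m\to0$ by Scheffé's lemma. A few working parameters may remove the slow movement of the fixed effects. But no choice of $o(m/\log m)$ coordinatewise parameters makes the sampler asymptotically faster than the slice sampler for one such group with the fixed effects and variances known.

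## 5. Concluding Remarks

For the targets considered here, the search for a good order-preserving working parameter reduces to finding the slow directions of the sampler. If there are few, location parameters remove them. If there are many, a small number of nonlinear parameters cannot remove them all.

Our results have several limits. We do not know whether the logarithm in Theorem 2 is needed for Lie groups, and we have not optimized the powers of $\kappa$. The lower bounds apply to every scan by Lemma 1, whereas Theorem 4(iii) gives a spectral gap for the random scan. We count draws of working parameters, and not the arithmetic needed to make them or to find the $v_i$. We do not treat working priors that depend on $\psi$, or improper priors other than Haar priors.

Finally, rotations, reflections and label switching do not preserve order. Appendix A shows that a restriction of this kind is necessary. Within this framework, transformations that do not preserve order are therefore a natural place to look for gains beyond (1.2).

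## Appendix

### A. Order Preservation Cannot Be Dropped

In the setting of Theorem 3, let $\psi_1\sim\mathrm N(0,I_n)$ and $u_i=\Phi(\psi_{1i})$. Let a scalar $\alpha\sim\mathrm N(0,\omega^2)$ act by $u_i\mapsto u_i+\alpha\nu_i\pmod1$, where the $\nu_i$ are rationally independent. These maps act on each coordinate separately, but they are not increasing.

They preserve the law of $\psi_1$, so the transformation applied is independent of the state and $\mathcal I=0$. The move from $X$ to $X'$ multiplies the Fourier mode $e^{2\pi\mathrm i\,l\cdot u}$ by $\exp\{-4\pi^2\omega^2(l\cdot\nu)^2\}$. On functions with mean zero it therefore tends strongly to zero as $\omega\to\infty$. The map $f(\psi_2)\mapsto\mathrm E(f\mid\psi_1)$ is compact, as its Hermite expansion shows. Hence $\rho\to0$, with one working parameter and any number of slow directions.

### B. Proofs

We use the following published facts.

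**(F1)** Marginals of log-concave functions are log-concave. Under a smooth density $e^{-U}$ with $\nabla^2U\succ0$, $\mathrm{Var}(f)\le\mathrm E\{\nabla f^\top(\nabla^2U)^{-1}\nabla f\}$ (Brascamp and Lieb (1976)).

**(F2)** For an absolute constant $C_1$, a log-concave density $f$ on $\mathbb R^n$ with mean zero and identity variance satisfies $\sup f\le(C_1n)^{n/2}$, and $f(x)\ge C_1^{-n}\sup f$ for $|x|\le1/9$ (Lovász and Vempala (2007, Theorem 5.14)).

**(F3)** If $U$ is smooth and strongly convex, the functions $\Delta u-\nabla U\cdot\nabla u$, with $u$ smooth and compactly supported, are dense among the functions with mean zero in $L^2(e^{-U})$ (Cordero-Erausquin, Fradelizi, and Maurey (2004)).

#### B.1. Proof of Lemma 1

Let $f$ have mean zero and norm one, and fix the order of the steps. They act as orthogonal projections $\Pi_1,\ldots,\Pi_L$. Put $f_0=f$ and $f_l=\Pi_lf_{l-1}$, and let $e=\sum_l\|f-\Pi_lf\|^2$. The correlation is $c=\langle f,f_L\rangle$. Since $\sum_l\|f_{l-1}-f_l\|^2=1-\|f_L\|^2\le1-c^2\le2(1-c)$,

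$$1-c=\sum_l\langle f-\Pi_lf,\ f_{l-1}-f_l\rangle\le\{2e(1-c)\}^{1/2}.$$

Thus $1-c\le2e$. Now average over the order. ∎

#### B.2. Proof of Theorem 1 and of (3.2)

A scalar variable with a density has a quantile function $q$ with $q'>0$ almost everywhere, and its entropy is $\int_0^1\log q'$. Conversely, $q'>0$ almost everywhere implies that there is a density. Suppose that $\xi$ and $\xi'$ have densities and are comonotone, meaning that they are nondecreasing functions of one variable. Their quantile functions then add, so concavity of the logarithm gives

$$h\{(\xi+\xi')/2\}\ge\tfrac12\{h(\xi)+h(\xi')\}. \tag{B.1}$$

We may assume $\mathcal I<\infty$, so that $X$ and $X'$ have densities and finite entropies given $T$. Given $T$, each of $X_{<i}$, $X'_{<i}$ and $M_{<i}$ determines the other two, because $T$ and $x\mapsto\{x+T(x)\}/2$ are triangular and strictly increasing. Given these as well, $X_i$ and $X_i'$ are comonotone. Apply (B.1) conditionally and sum over $i$. The chain rule yields

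$$h(M)\ge h(M\mid T)\ge\tfrac12\{h(X\mid T)+h(X'\mid T)\}=h(X)-\mathcal I.$$

Part (i) follows because the normal law maximizes entropy for a given variance. For (ii), write the density as $e^{-U}$. Then $\mathrm EU(X)=\mathrm EU(X')=h(X)$, and convexity gives

$$\mathrm EU(M)\le h(X)-\tfrac18\mathrm E|X'-X|_S^2. \tag{B.2}$$

Relative entropy is nonnegative, so $h(M)\le\mathrm EU(M)$. This proves (ii).

For (3.2), exchanging the two states replaces $T$ by its inverse, so $\mathcal I=I(T;X)$. Since $T$ is a function of $(\alpha,\alpha')$ and $\alpha$ is independent of $X$,

$$\mathcal I\le I(\alpha'_{(p)};X\mid\alpha)=h(\alpha'_{(p)}\mid\alpha)-h(\alpha_{(p)}\mid\mathcal F).$$

The first term on the right is at most the entropy of $\alpha'_{(p)}-\alpha_{(p)}$, which has variance $2V$. ∎

#### B.3. Proof of Lemma 2

Fix $m$ triples. We prove the following by induction on $l$. Every coset $g_0L$ of a closed connected subgroup $L$ of dimension $l$ has a subset $\mathcal N$ of size at most $(m+1)^l$ with this property: for each $g$ in the coset there is $\hat g\in\mathcal N$ such that every $\hat g_i(s)-t$ is zero or has the same sign as $g_i(s)-t$. The case $l=0$ is trivial.

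Call a triple *active* if $g_i(s)-t$ vanishes somewhere on the coset but not everywhere. Inactive triples have constant sign, by connectedness. The zero set of an active triple is a coset of $L_s$, the stabilizer in $L$ of $s$ in coordinate $i$. The quotient $L/L_s$ is a connected manifold with more than one point, and it maps continuously and injectively into $\mathbb R$. It is therefore a line. Hence $L_s$ has dimension $l-1$. It is also connected, since $L$ is connected and $L/L_s$ is simply connected.

Let $\mathcal N$ consist of $g_0$ and the sets given by induction for the zero sets of the active triples. Its size is at most $1+m(m+1)^{l-1}\le(m+1)^l$. Given $g$, follow a path in the coset from $g$ to $g_0$, stopping when it first meets one of these zero sets or reaches $g_0$. No sign changes along the way, except that some may become zero at the last point. If that point is in a zero set, apply the induction hypothesis to it. Taking $L$ to be the whole group proves the lemma. ∎

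#### B.4. Proof of Theorem 2

We replace $T$ by a discrete summary of small entropy, and prove a version of (3.1) for the summary. The counting in Part 1 resembles arguments in the smoothed analysis of online learning (Haghtalab, Roughgarden, and Shetty (2020)).

Shift and rescale the coordinates to have mean zero and variance one. This preserves the hypotheses. Let $N=\lceil C_0nK\rceil$, where $C_0$ is a large absolute constant. By (F1) and (F2), any $e$ coordinates of $X$ have joint density at most $N^e$, and

$$U\le\inf U+N\quad\text{on }[-1/N,1/N]^n. \tag{B.3}$$

*Part 1: the summary.* Put $\varepsilon=N^{-2}$ and $\eta=N^{-7}$. Let $\Gamma$ be the set of multiples of $\varepsilon$ in $[-N,N]$. List all triples $(i,s,t)$ in which $s$ and $t$ are multiples of $\eta$ in $[-N,N]$. There are fewer than $N^{17}$ of them, so Definition 2 gives a subfamily of size at most $N^{17k}$. Let $\hat T$ be its first member that is compatible with $T$.

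Put $a_i=\lfloor X_i/\varepsilon\rfloor$ and $b_i=\lfloor X_i'/\varepsilon\rfloor$. Call $i$ *regular* if

$$b_i=\lfloor\hat T_i(X_i)/\varepsilon\rfloor\quad\text{and}\quad a_i=\lfloor\hat T_i^{-1}(X_i')/\varepsilon\rfloor, \tag{B.4}$$

and *exceptional* otherwise. We show that few coordinates are exceptional.

Suppose that $|X_i|,|X_i'|<N$. Almost surely $s<X_i<s+\eta$ and $t<X_i'<t+\varepsilon$ for a multiple $s$ of $\eta$ and some $t\in\Gamma$. Then $T_i(s)<t+\varepsilon$ and $T_i(s+\eta)>t$. By compatibility, $\hat T_i(s)\le t+\varepsilon$ and $\hat T_i(s+\eta)\ge t$. If the first equality in (B.4) fails, it follows that $\hat T_i^{-1}(t)$ or $\hat T_i^{-1}(t+\varepsilon)$ lies in $[s,s+\eta]$. So $X_i$ is within $\eta$ of $\hat T_i^{-1}(\Gamma)$. The inverse maps are also compatible. Hence, if the second equality fails, $X_i'$ is within $\eta$ of $\hat T_i(\Gamma)$.

For a fixed member $R$ of the subfamily, let $Z_R$ count the $i$ for which $X_i$ is within $\eta$ of $R_i^{-1}(\Gamma)$. Each such neighborhood has length at most $6N^{-4}$. Expanding the product over coordinates and using the bound on marginal densities gives

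$$\mathrm EN^{Z_R}\le\sum_{E\subset\{1,\ldots,n\}}(N\cdot N\cdot6N^{-4})^{|E|}=(1+6N^{-2})^n\le N.$$

Summing over $R$ gives $\mathrm EN^{Z_{\hat T}}\le N^{17k+1}$. By Jensen's inequality, $\mathrm EZ_{\hat T}\le18k$. The same bound holds for $X'$. By Chebyshev's inequality, the expected number of $i$ with $\max(|X_i|,|X_i'|)\ge N$ is at most one. Thus, if $p_i$ is the probability that $i$ is exceptional, then $\sum_ip_i\le37k$.

Let $J_i=(a_i,b_i)$ if $i$ is exceptional, and let $J_i$ be a blank symbol otherwise. Our summary is $J=(\hat T,J_1,\ldots,J_n)$. Given that $i$ is exceptional, $a_i$ and $b_i$ have second moments at most $4N^4/p_i$. An integer variable with second moment at most $v$, where $v\ge1$, has entropy at most $\frac12\log(19v)$. Using $p\log(1/p)\le p\log N+1/N$, we obtain

$$H(J_i)\le p_i\log\frac e{p_i}+p_i\log\frac{76N^4}{p_i}\le7p_i\log N+\frac2N.$$

Therefore

$$H(J)\le300k\log N. \tag{B.5}$$

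*Part 2: an approximate midpoint.* Let $\mathcal G_i=\sigma(J,a_{<i},b_{<i})$. Given $\mathcal G_i$, the pair $(a_i,b_i)$ is comonotone. Indeed, it is constant if $i$ is exceptional, and both entries are nondecreasing functions of $X_i$ if $i$ is regular.

Draw $V_i$ uniformly from the interval of levels at which the two conditional quantile functions take the values $(a_i,b_i)$, using fresh independent randomness for each $i$. Then $V_i$ is uniform on $(0,1)$ given $\mathcal G_i$. Let $\hat X_i$ be the $V_i$-quantile of the conditional law of $\varepsilon(a_i+\zeta)$ given $\mathcal G_i$, where $\zeta$ is independent and uniform on $(0,1)$. Define $\hat X_i'$ from $b_i$ in the same way. These variables lie in the same $\varepsilon$-cells as $X_i$ and $X'_i$. So $\hat M=(\hat X+\hat X')/2$ satisfies $|\hat M-M|_\infty\le\varepsilon$.

The vector $\hat M_{<i}$ is determined by $\mathcal G_i$ and the earlier fresh randomness, and that randomness is independent of $(\mathcal G_i,\hat M_i)$. By (B.1),

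$$h(\hat M_i\mid\hat M_{<i})\ge h(\hat M_i\mid\mathcal G_i)\ge\tfrac12\{H(a_i\mid\mathcal G_i)+H(b_i\mid\mathcal G_i)\}+\log\varepsilon.$$

By (B.4) and the definition of $J$, we have $\mathcal G_i\subset\sigma(J,X_{<i})$. Hence

$$H(a_i\mid\mathcal G_i)+\log\varepsilon\ge H(a_i\mid J,X_{<i})+\log\varepsilon\ge h(X_i\mid J,X_{<i}).$$

Also $\mathcal G_i\subset\sigma(J,X'_{<i})$, so the same holds for $b_i$ and $X'$. Summing over $i$ gives

$$h(\hat M)\ge\tfrac12\{h(X\mid J)+h(X'\mid J)\}\ge h(X)-H(J). \tag{B.6}$$

*Part 3: conclusion.* The point $N\hat M/(N+1)$ is the convex combination of $M$ and $N(\hat M-M)$ with weights $N/(N+1)$ and $1/(N+1)$. The second point lies in the cube of (B.3). So $U\{N\hat M/(N+1)\}\le U(M)+1$, and nonnegativity of relative entropy gives

$$h(\hat M)\le\mathrm EU(M)+1+n\log(1+1/N)\le\mathrm EU(M)+2.$$

With (B.2) and (B.6), this yields $\mathrm E|X'-X|_S^2\le8H(J)+16$. The theorem follows from (B.5). ∎

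In applications the family may depend on components of $\alpha$ that are held fixed. We then condition on those components, which leaves the laws of $\psi$ and $\psi'$ unchanged.

#### B.5. Proof of Theorem 3

Let $Z$ be a complete vector of standardized canonical variates of $\psi_1$. Put $R=\mathrm{Var}\{\mathrm E(Z\mid\mathcal F)\}=\mathrm{Cov}(Z,Z')$. The ratio of determinants in Theorem 1(i) is invariant under linear maps, so $\det\{(I+R)/2\}\ge e^{-2\mathcal I}$.

The $i$th canonical variate $f_i$ of $\psi_2$ satisfies $\mathrm E(f_i\mid\psi_1,\alpha)=\lambda_i^{1/2}Z_i$. By (2.2), $\lambda_iR_{ii}\le\rho$. Every $R_{ii}$ is also at most one. Hadamard's inequality now gives

$$e^{-2\mathcal I}\le\prod_{i:\lambda_i>\rho}\frac{1+\rho/\lambda_i}2,$$

which is (4.1).

The proposed working parameter translates $\psi_1$, so it preserves order. In canonical coordinates the sampler splits into independent copies of the Gaussian example, with $c=\rho/\lambda_i$ when $\lambda_i>\rho$. Its information is therefore the left side of (4.1). Its rate is $\max_i\min(\lambda_i,\rho)=\rho$. ∎

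#### B.6. Proof of Theorem 4

*Lower bounds.* Let $f_i=v_i^\top Q\psi$. Integration by parts gives $\mathrm{Cov}(f_i,v_i^\top\nabla U)=1$ and $\mathrm{Var}(v_i^\top\nabla U)=\mathrm E(v_i^\top\nabla^2U\,v_i)\le\kappa$. So $\mathrm{Var}(f_i)\ge1/\kappa$. Applying (F1) within each block gives

$$\sum_{p=1}^P\mathrm E\,\mathrm{Var}(f_i\mid\psi_{-p})\le v_i^\top QQ_0^{-1}Qv_i=\gamma_i. \tag{B.7}$$

Fix $p$. Let $S$ be the Schur complement of $Q_{pp}$ in $Q$, with $S=Q$ if $p=0$. By (F1), the law of $\psi_{-p}$ is $S$-log-concave. We claim that $\mu(x)=\mathrm E(\psi\mid\psi_{-p}=x)$ satisfies

$$|\mu(x')-\mu(x)|_Q^2\le\kappa|x'-x|_S^2. \tag{B.8}$$

This is trivial for $p=0$. Otherwise change variables linearly to $(y,x)$, with $x=S^{1/2}\psi_{-p}$, so that $Q$ becomes the identity. For unit vectors $e$ and $w$, the derivative of $\mathrm E(e^\top y\mid x)$ in direction $w$ is $-\mathrm{Cov}(e^\top y,w^\top\nabla_xU\mid x)$. By (F1), the first of these variables has conditional variance at most one. The second has conditional variance at most $\mathrm E(w^\top U_{xy}U_{yy}^{-1}U_{yx}w\mid x)$. This is at most $\kappa-1$, because $U_{xx}\preceq\kappa I$ and $U_{xx}-U_{xy}U_{yy}^{-1}U_{yx}\succeq I$. So $\mathrm E(y\mid x)$ is $(\kappa-1)^{1/2}$-Lipschitz, which proves (B.8).

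Combine (2.1), (B.7), (B.8) and Bessel's inequality. With a subscript $j$ for step $j$,

$$\sum_{i=1}^r\mathcal E(f_i)\le\sum_{i=1}^r\gamma_i+\frac\kappa2\sum_jw_j\,\mathrm E|X_j'-X_j|_{S_j}^2.$$

By Theorem 1, the last term is at most $4\kappa\mathcal I$. By Theorem 2, it is at most $C\kappa k\log(2dK)$. Since $\sum_{i\le r}\mathrm{Var}(f_i)\ge r/\kappa$, maximizing over $r$ proves (i) and (ii).

*Upper bound.* Let $g=1/\tau(k)$. By (1.2), $\sum_i(g-\gamma_i)_+=k$. The optional step for $\alpha_i$ redraws $\psi$ along a line in direction $v_i$, so by Lemma 2 it has dimension at most one.

What remains is a spectral gap bound for overlapping subspaces. For Gaussian targets see Amit (1996). For disjoint blocks, stronger entropy bounds are given by Ascolani, Lavenant, and Zanella (2024) and Power (2026). We use the classical duality argument based on Bochner's identity.

Each step $j$ redraws $\psi$ along a subspace. Let $A_j$ be the sum of $vv^\top$ over a $Q$-orthonormal basis of that subspace. Then $A_j\preceq Q^{-1}$ and $A_jQA_j=A_j$. Since $Q_0^{-1}=\sum_i\gamma_iv_iv_i^\top$,

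$$A:=\sum_jw_jA_j=\sum_i\max(\gamma_i,g)\,v_iv_i^\top\succeq gQ^{-1}.$$

For $B\succeq0$ and smooth compactly supported $u$, let $L_Bu=\nabla U^\top B\nabla u-\mathrm{tr}(B\nabla^2u)$. Integration by parts gives $\mathrm E(L_{A_j}u\mid\mathcal F_j)=0$ and

$$\mathrm E(L_Bu)^2=\mathrm E\,\mathrm{tr}(B\nabla^2u\,B\nabla^2u)+\mathrm E(\nabla u^\top B\,\nabla^2U\,B\nabla u).$$

Using $Q^{-1}\preceq A/g$ and $A\preceq AQA/g$, we obtain

$$\sum_jw_j\mathrm E(L_{A_j}u)^2\le\mathrm E\,\mathrm{tr}(A\nabla^2u\,Q^{-1}\nabla^2u)+\kappa\,\mathrm E(\nabla u^\top A\nabla u)\le\frac\kappa g\,\mathrm E(L_Au)^2.$$

Hence, for any square-integrable $f$,

$$\mathrm E(fL_Au)=\sum_jw_j\mathrm E\big[\{f-\mathrm E(f\mid\mathcal F_j)\}L_{A_j}u\big]\le\Big\{\frac\kappa g\,\mathcal E(f)\,\mathrm E(L_Au)^2\Big\}^{1/2}.$$

By (F3) and a linear change of variables, the functions $L_Au$ are dense among those with mean zero. So $\mathrm{Var}(f)\le(\kappa/g)\mathcal E(f)$, which is (iii). ∎

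#### B.7. Proof of Corollary 1

Change the signs of rows of $W$ so that $z$ is restricted to the positive orthant. Put $G=W\Sigma W^\top$, $B=G(I+G)^{-1}$ and $\eta=W\beta$. Then $\eta\mid z\sim\mathrm N(Bz,B)$, and $I/2\preceq B\preceq\{ca/(1+ca)\}I$.

Given $\eta_i$, the law of $z_i$ is stochastically increasing in $\eta_i$, and that of $z_i-\eta_i$ is stochastically decreasing. So the quantiles of $z_i$ are 1-Lipschitz in $\eta_i$. The DA chain for $\eta$ therefore contracts Lipschitz constants by the factor $ca/(1+ca)$. This chain is reversible and Lipschitz functions are dense, so its rate is at most that factor. The chain for $\beta$ has the same rate, because $z$ depends on $\beta$ only through $\eta$.

For the lower bound, $x=z/\sqrt{1+a}$ has density proportional to $\exp(-x^\top\Lambda x/2)$ on the orthant, with $I/c\preceq\Lambda\preceq I$. The orthant is a cone, so $\mathrm E(x^\top\Lambda x)=n$ and $\mathrm E|x|^2\le cn$. Put $b_i=\sum_{l\ne i}\Lambda_{il}x_l$. Then $\mathrm E|b|^2\le cn$.

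At distance $t$ to the right of its mode, the conditional density of $x_i$ given the other coordinates is at least $\exp(-t^2/2-|b_i|t)$ times its maximum. That maximum is therefore at most $e(1+|b_i|)$. A density bounded by $s$ has variance at least $1/(12s^2)$, so

$$\mathrm{Var}(x_i\mid x_{-i})\ge\frac1{180(1+b_i^2)}.$$

By Jensen's inequality, $\mathrm{tr}\,\mathrm{Var}(x)\ge n/\{180(1+c)\}$. For a unit vector $w$, conditioning on all coordinates except one with $w_i^2\ge1/n$ gives $\mathrm{Var}(w^\top x)\ge1/\{180n(1+cn)\}$. So $K$ is bounded by a polynomial in $n$ and $c$. Theorem 2 with $S=I/c$ then gives $\mathrm E|z'-z|^2\le C'ak\log(2n)$, where $C'$ depends only on $c$.

Apply (2.1) and (2.2) to the coordinates of $\eta$:

$$(1-\rho)\,\mathrm{tr}\,\mathrm{Var}(\eta)\le\mathrm{tr}(B)+\tfrac12\mathrm E|B(z'-z)|^2\le n+C'ak\log(2n).$$

Finally, $\mathrm{tr}\,\mathrm{Var}(\eta)\ge\mathrm{tr}\,\mathrm{Var}(z)/4\ge an/\{720(1+c)\}$. ∎

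#### B.8. Proof of Theorem 5

Fix a step, for block $p$, and a scalar coordinate of $\xi$ outside that block. Write $X_i$ and $X_i'$ for its values in group $i$ before and after the step. Fix $s<u<t$, and apply Definition 2 to the $2m$ triples $(i,s,t)$ and $(i,u,u)$. This gives a map $\hat T$, compatible with $T$, with $H(\hat T)=o(m)$.

By conditional independence, $\sum_iI(X_i;\hat T\mid\theta)\le H(\hat T)$. Let $c_u$ be the probability under $\pi_0$ that the coordinate exceeds $u$. The inequalities of Pinsker and Jensen give

$$\frac1m\sum_i\mathrm E\big|\Pr(X_i>u\mid\hat T)-c_u\big|\le\Big\{\frac{H(\hat T)}{2m}\Big\}^{1/2}+\delta_m\to0.$$

The same holds for $X_i'$, since $\psi'\sim\pi$.

If $X_i<s$ and $X_i'>t$, then $\hat T_i(s)\ge t$ and so $\hat T_i(u)>u$. Whenever $\hat T_i(u)>u$ we have $T_i(u)\ge u$, so that $X_i>u$ implies $X_i'>u$. Therefore

$$\Pr(X_i<s,\ X_i'>t)\le\mathrm E\big|\Pr(X_i'>u\mid\hat T)-\Pr(X_i>u\mid\hat T)\big|,$$

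and the average of the right side over $i$ tends to zero.

Let $\iota$ be an independent uniform index. The laws of $\xi_\iota$ and $\xi'_\iota$ converge to $\pi_0$ in total variation, and the pair is exchangeable. Since $s<t$ were arbitrary, it follows that $\xi'_{\iota,-p}-\xi_{\iota,-p}\to0$ in probability.

Now let $f$ be bounded on $\mathbb R^q$, and put $g=\mathrm E_{\pi_0}(f\mid\xi_{-p})$. Approximating $g$ in $L^2(\pi_0)$ by bounded, uniformly continuous functions shows that $\mathrm E\{g(\xi'_{\iota,-p})-g(\xi_{\iota,-p})\}^2\to0$. By the triangle inequality,

$$\big[\mathrm E\,\mathrm{Var}\{f(\xi_\iota)\mid\mathcal F,\iota\}\big]^{1/2}\le\big[\mathrm E\{f(\xi_\iota)-g(\xi_{\iota,-p})\}^2\big]^{1/2}+o(1).$$

The square of the right side tends to $\mathrm E_{\pi_0}\mathrm{Var}(f\mid\xi_{-p})$. Summing over the steps gives $\limsup m^{-1}\sum_i\mathcal E\{f(\xi_i)\}\le\mathcal E_0(f)$, where $\mathcal E_0$ refers to the standard sampler for $\pi_0$. Also $m^{-1}\sum_i\mathrm{Var}\{f(\xi_i)\}\to\mathrm{Var}_{\pi_0}(f)$. Hence $\liminf\mathcal R\ge\mathrm{Var}_{\pi_0}(f)/\mathcal E_0(f)$. Bounded functions are dense in $L^2(\pi_0)$, so the theorem follows. ∎

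## References

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.* **88**, 669-679.

Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Ann. Statist.* **24**, 122-140.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366-389.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* **214**, 410-427.

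Gao, J. (2015). Quantum union bounds for sequential projective measurements. *Phys. Rev. A* **92**, 052331.

Haghtalab, N., Roughgarden, T. and Shetty, A. (2020). Smoothed analysis of online and differentially private learning. *Adv. Neural Inf. Process. Syst.* **33**.

Hobert, J. P. and Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *Ann. Statist.* **36**, 532-554.

Kamatani, K. (2014). Local degeneracy of Markov chain Monte Carlo methods. *ESAIM Probab. Stat.* **18**, 713-725.

Khare, K. and Hobert, J. P. (2011). A spectral analytic comparison of trace-class data augmentation algorithms and their sandwich variants. *Ann. Statist.* **39**, 2585-2606.

Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Math. J.* **4**, 39-52.

Liu, J. S. and Sabatti, C. (2000). Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation. *Biometrika* **87**, 353-369.

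Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81**, 27-40.

Liu, J. S. and Wu, Y. N. (1999). Parameter expansion for data augmentation. *J. Amer. Statist. Assoc.* **94**, 1264-1274.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307-358.

McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* **128**, 153-179.

Meng, X.-L. and van Dyk, D. A. (1999). Seeking efficient data augmentation schemes via conditional and marginal augmentation. *Biometrika* **86**, 301-320.

Power, S. (2026). Non-uniform random scans in Gibbs sampling and CAVI. arXiv:2609.00408.

Pozza, F. and Zanella, G. (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

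Rioul, O. (2017). Yet another proof of the entropy power inequality. *IEEE Trans. Inform. Theory* **63**, 3595-3599.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proc. Mach. Learn. Res.* **51**, 1232-1240.

Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* **13**, 145-147.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587-600.

van Dyk, D. A. (2010). Marginal Markov chain Monte Carlo methods. *Statist. Sinica* **20**, 1423-1454.

van Dyk, D. A. and Meng, X.-L. (2001). The art of data augmentation (with discussion). *J. Comput. Graph. Statist.* **10**, 1-111.
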